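\documentclass[10pt,twocolumn]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=0.8in]{geometry}
\usepackage{hyperref}
\hypersetup{colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\col}{\operatorname{col}}

\title{Gradual Erasure Count Is an Affine-Invariant Concept Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\raggedbottom
\maketitle

\begin{abstract}
Can erasing a concept reveal how many directions carry it? Jin, Dong, Li, and
Chou showed that the usual count of projected-out probe directions changes with
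the coordinates, and concluded that it has meaning only relative to a declared
metric. We prove that the dependence on the metric disappears when directions are
shrunk gradually.

The procedure fits an unrestricted probe under Gaussian input noise, contracts
the features along the probe's sensitivity matrix, and repeats. For every bounded
representation and every finite label, the number $N$ of exponentially contracted
directions is the same in all affine coordinates, at all noise levels, and for
all regular proper losses. The surviving readouts converge to one canonical
subspace that is statistically independent of the label. With a small fixed step
$\eta$, the number of rounds needed to lower the probe's advantage to $\delta$ is
asymptotic to $(D/2\eta)\log(1/\delta)$, where $D$ is a rational affine invariant.
Both $D$ and $N$ add over independent concepts, and they bracket the minimum
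independence-guarding rank. The same limits are recovered from $n$ samples when
$\delta\to0$ and $n\delta\to\infty$.

For linear ridge probes the repair is simpler. Keeping any fixed positive
fraction of each probe direction makes the erased rank equal to the linear
guarding rank in every coordinate system.
\end{abstract}

\section{Introduction}

Iterative null-space projection (INLP) trains a linear probe, projects out its
weights, and repeats until probes fail \cite{inlp}. The number of removed
directions is often read as the dimension of the concept. A recent study of video
encoders, for example, reports 40--50 directions for direction of motion
\cite{joseph}. Jin et al.\ \cite{jin} showed that this reading is unsound: an
invertible shear can double the count without changing the prediction problem.
They also proved that the count is preserved if the metric, probe, and regularizer
are transported along with the features. Two analysts who start from different
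metrics can still disagree.

We ask: \emph{is there an iterative erasure procedure on whose count all analysts
agree, whatever metric they start from?} There is, and it needs neither whitening
nor a latent model.

Let $A_j$ be the cumulative edit. Fit the best probe for the label $Y$ from
$A_jX+Z$, where $Z$ is standard Gaussian noise. Let $M_j$ be the average outer
product of the probe's input gradients, normalized by its advantage over a
constant prediction. Update
\[
 A_{j+1}=e^{-\eta M_j}A_j .
\]
Every ingredient of this update depends on the coordinates. Nevertheless, when
the advantage first falls to $\delta$, the singular values of the edit are
$\delta^{x_i/2+o(1)}$. The exponents $x_1,\dots,x_d$ are rational numbers in
$[0,1]$ that no invertible affine map of $X$ can change. The number of erased
directions is $N=\#\{i:x_i>0\}$, and the number of rounds is governed by
$D=\sum_i x_i^2$.

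The reason is a finite budget. A step that acts on directions which are still
large lowers $\|A_j\|_F^2$ appreciably, so such steps are rare. At all other
steps the probe looks only at directions that are already small. There the noise
dominates, and we show that the optimal probe must be close to a Hermite
polynomial whose coefficients are joint cumulants of the features and the label.
On these steps the procedure follows a convex descent whose limiting direction is
known from invariant theory. Hard projection ends within $d$ rounds and need never
reach this regime.

Our contributions are:
\begin{enumerate}
\item We prove that gradual erasure with unrestricted probes has an
affine-invariant integer count, stopping rate, and retained subspace, for all
bounded features and finite labels. We also prove consistency from samples
(Theorem~\ref{thm:main}).
\item We show that these limits behave as dimensions
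(Proposition~\ref{prop:properties}), and that $D$ gives the least noise needed to
hide the concept by any method (Proposition~\ref{prop:static}).
\item We prove that any damping of INLP with ridge probes erases exactly the
cross-covariance subspace (Theorem~\ref{thm:linear}). For unrestricted probes,
damping one direction at a time remains coordinate dependent
(Proposition~\ref{prop:single}).
\end{enumerate}

\section{Related Work}

\paragraph{Erasure and probing.}
Mean Projection and LEACE remove first-moment information in closed form
\cite{mp,leace}. They settle the minimum rank needed against linear probes with
convex losses, but do not give independence. Iterative gradient-based erasers
address nonlinear probes through edits that vary with the input
\cite{igbp,mance}. Gradient outer products are a classical tool for estimating
sufficient subspaces \cite{samarov,xia}, and their Fisher-information form is used
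in Bayesian dimension reduction \cite{zahm}. Input noise is a standard
regularizer, and for linear least squares it equals a ridge penalty \cite{bishop}.
We know of no earlier theorem in which an erasure run forgets its starting metric
for general distributions and unrestricted probes.

\paragraph{Invariant theory and scaling.}
Our canonical flag is Kempf's optimal destabilizing flag \cite{kempf}, applied to
feature--label cumulants. Derksen's $G$-stable rank is a related invariant of
tensors \cite{derksen}. Gradient descent on the log-norm of a tensor is the subject
of noncommutative optimization \cite{bfgoww}. Hirai and Sakabe \cite{hs} proved
that it converges in direction to Kempf's flag; see \cite{hirai,dsw} for more
general flows and descent methods. Their result is the closest to ours, and the
proof of Proposition~\ref{prop:long} adapts their argument to inexact steps.

Those theorems require geodesic convexity, which a probe's log-advantage lacks.
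Indeed, $t\mapsto\log I(e^tX+Z;Y)$ is bounded above and nonconstant. Our main
technical contribution, Lemma~\ref{lem:align}, shows together with the budget
argument that the run nevertheless spends almost all its time following a convex
problem.

\paragraph{Information under heavy noise.}
Under large isotropic noise, divergences are governed by the first mismatched
moment \cite{cnw}. We need estimates that are uniform over all anisotropic edits,
including those that leave some directions untouched. We obtain them by the
Bautin ideal method for analytic families \cite{fy}.

\begin{table*}[t]
\caption{What earlier results provide and what is added.}
\centering\scriptsize
\begin{tabular}{@{}p{0.17\textwidth}p{0.37\textwidth}p{0.40\textwidth}@{}}
\toprule
Earlier work & Established there & Established here\\
\midrule
Jin et al.\ \cite{jin} & Hard counts depend on coordinates; transporting the
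metric preserves them & Gradual counts agree across all metrics, with nothing
transported\\
MP, LEACE \cite{mp,leace} & A closed-form guard for first moments & Damped INLP
finds the same subspace; unrestricted probes find a canonical independence guard\\
Kempf; Hirai and Sakabe \cite{kempf,hs} & A canonical flag for an unstable tensor,
reached by convex descent & The flag of the cumulants is reached by a nonconvex,
probe-driven iteration that never computes a cumulant\\
\bottomrule
\end{tabular}
\end{table*}

\section{Gradual Erasure and Its Estimands}

Features are column vectors, and a \emph{readout} $v\in\R^d$ reports $v^\top X$.
An \emph{edit} is an invertible matrix $A$ with singular values
$1\geq\sigma_1\geq\dots\geq\sigma_d>0$. The letters $c,C$ denote positive
constants that may change between occurrences. They may depend on the law, the
coordinates, the probe settings, and the step schedule. They never depend on the
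edit, the round, or the stopping level.

\subsection{Damping Repairs Linear Erasure}

The budget argument is easiest to see for linear probes. In this subsection $X$
and $Y$ need only have finite second moments. A \emph{ridge probe} has a free
intercept and a penalty $\frac\lambda2\|B\|_F^2$ on its coefficients, with
$\lambda>0$. Its loss is half the squared error for a vector target $Y$, or the
logistic or squared-hinge loss for a binary target.

\begin{theorem}[Damped INLP identifies the linear rank]
\label{thm:linear}
Let $\Gamma=\Cov(X,Y)$ have rank $r\geq1$, and fix $\beta\in(0,1)$. Starting from
$A_0=I$, fit a ridge probe on $A_jX$, let $Q_j$ be an orthonormal basis of its
coefficient column space, and set
\[
 A_{j+1}=\bigl(I-(1-\beta)Q_jQ_j^\top\bigr)A_j .
\]
Then $r$ singular values of $A_j$ lie in $[\beta^j,C\beta^j]$, and the other
$d-r$ are at least $c$. Moreover, $A_j^\top A_j$ converges to a matrix whose
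kernel is $\col(\Gamma)$.
\end{theorem}
\begin{proof}
Center $X$. Put $S_j=A_jX$ and $b_j^2=\E|Q_j^\top S_j|^2$. Since
$\E|S_{j+1}|^2=\E|S_j|^2-(1-\beta^2)b_j^2$, we have $\sum_jb_j^2<\infty$. Let
$\Pi_j$ be the orthogonal projector onto $\col(A_j\Gamma)$. We claim that $Q_j$
has $r$ columns and
\begin{equation}
 \|(I-\Pi_j)Q_j\|_F\leq Cb_j .\label{eq:angle}
\end{equation}

For squared error, the coefficient block solves
$(\Cov(S_j)+\lambda I)B=A_j\Gamma$ and has rank $r$. Hence
$\lambda(I-\Pi_j)Q_j=-(I-\Pi_j)\Cov(S_j)Q_j$, and Cauchy--Schwarz gives
\eqref{eq:angle}.

For a binary loss $\ell$, the derivative $\ell'$ in the score is nondecreasing
and $L$-Lipschitz for some $L$. Let $z+w^\top S_j$ be the fitted score and $z_0$
the best constant score. Then $\varrho=\ell'(z+w^\top S_j,Y)-\ell'(z_0,Y)$ has
mean zero and satisfies $\varrho^2\leq L\varrho\,(z-z_0+w^\top S_j)$. Thus
$\|\varrho\|_{L^2}\leq L\|w^\top S_j\|_{L^2}$. Because $\ell'(z_0,Y)$ is a nonzero
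centered function of a binary label, stationarity reads
$\lambda w=aA_j\Gamma-\E[\varrho S_j]$ with $a\neq0$. This forces $w\neq0$, and
division by $|w|$ gives \eqref{eq:angle}.

The two subspaces have equal dimension, so also
$\|(I-Q_jQ_j^\top)\Pi_j\|_F\leq Cb_j$. For $v\in\col(\Gamma)$ it follows that
\[
 |A_{j+1}v|^2\leq(\beta^2+Cb_j^2)|A_jv|^2 ,
\]
and therefore $|A_jv|\leq C\beta^j|v|$. So $r$ singular values are at most
$C\beta^j$. All singular values lie in $[\beta^j,1]$ and their product is
$\beta^{rj}$, which bounds the other $d-r$ from below. Finally, $A_j^\top A_j$
decreases in the positive-semidefinite order. Its limit has rank $d-r$ and
annihilates $\col(\Gamma)$.
\end{proof}

Take the example of \cite[Theorem~1]{jin}, in which $X$ is a nontrivial shear of
two independent Gaussians and $Y$ is the sign of the first. The erased rank is two
at $\beta=0$. By Theorem~\ref{thm:linear} it is one for every $\beta\in(0,1)$.

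\subsection{The Procedure for Unrestricted Probes}

From now on $|X|\leq R$, the label takes values in $\{1,\dots,m\}$ with positive
probabilities $\pi$, and $X$ is not independent of $Y$. Write $e_Y$ for the
one-hot label. For an edit $A$, let $W=AX+Z$ with $Z\sim\mathcal N(0,I_d)$
independent of $(X,Y)$. Every strictly proper loss is minimized over all probes by
the posterior
\[
 f(w)=\E[e_Y\mid W=w].
\]
Write $-\Psi$ for the Bayes risk of the loss, as a function on the probability
simplex. We call the loss \emph{regular} if $\Psi$ is $C^2$ on the open simplex,
its Hessian is positive definite on vectors with coordinate sum zero, and
$\|\nabla^2\Psi(f)\|\leq C(\min_yf_y)^{-C}$. Let $\partial f$ be the $m\times d$
Jacobian. Define the \emph{advantage} $G$ and the \emph{sensitivity} $M$ by
\begin{align*}
 G(A)&=\E\,\Psi(f(W))-\Psi(\pi),\\
 J(A)&=\E\bigl[(\partial f^\top\,\nabla^2\Psi(f)\,\partial f)(W)\bigr],\\
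 M(A)&=J(A)/(2G(A)).
\end{align*}
For log loss, $G$ is the mutual information $I(W;Y)$ and $J$ is the probe's
Fisher information with respect to its input. For Brier loss,
$M=\E[\partial f^\top\partial f]/\E|f-\pi|^2$.

\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.93\columnwidth}
\small
\textbf{Algorithm 1: Gradual erasure.}
Given features in any coordinates, a regular loss, steps $\eta_j>0$, and a level
$\delta\geq0$, set $A_0=I$. For $j=0,1,\ldots$:
\begin{enumerate}
\item Fit the optimal probe for $Y$ from $A_jX+Z$.
\item If $G(A_j)\leq\delta$, stop and set $K=j$.
\item Otherwise set $A_{j+1}=e^{-\eta_jM(A_j)}A_j$.
\end{enumerate}
The elapsed time is $t_j=\sum_{i<j}\eta_i$. Report $t_K$ and the singular value
decomposition of $A_K$.
\end{minipage}}
\end{figure}

Changing the coordinates, the metric, or the noise level amounts to running
Algorithm~1 on an invertible affine image of $X$.

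\subsection{Two Invariants of a Concept}

Give each vector of a basis $v_1,\dots,v_d$ of readouts a weight $x_i\geq0$. Call
this weighted basis a \emph{cover} if, for all $\alpha\in\mathbb Z_{\geq0}^d$ with
$\alpha\cdot x<1$,
\begin{equation}
 \E\Bigl[(e_Y-\pi)\prod_i(v_i^\top X)^{\alpha_i}\Bigr]=0 .\label{eq:cover}
\end{equation}
In words, every product of readouts whose mean depends on the label has total
weight at least one.

The \emph{flag} of a weighted basis is the family
$V_\kappa=\operatorname{span}\{v_i:x_i\leq\kappa\}$, $\kappa\geq0$. The basis is
said to be \emph{adapted} to it. The flag determines the multiset of weights. By
multilinearity it also determines whether \eqref{eq:cover} holds. Every flag has
an orthonormal adapted basis, by Gram--Schmidt. We use the standard fact that any
two chains of subspaces have a common adapted basis \cite[\S4.3]{buildings}.

Finitely many of the conditions \eqref{eq:cover} suffice. To see this, define
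\begin{align*}
 P_k(\xi)&=\E[(\xi^\top X)^k(e_Y-\pi)],\\
 F(\xi)&=\E[e^{\xi^\top X}(e_Y-\pi)]=\textstyle\sum_{k\geq1}P_k(\xi)/k!,\\
 \Theta(\xi)&=F(\xi)/\E e^{\xi^\top X}=\textstyle\sum_{k\geq1}\Theta_k(\xi),
\end{align*}
where $\Theta_k$ is homogeneous of degree $k$ and the last expansion holds near
zero. The derivatives of $\Theta$ at zero are the joint cumulants of
$(X,\dots,X,e_Y)$. Since $\E e^{\xi^\top X}$ has constant term one, the
coordinates of the $P_k$ and those of the $\Theta_k$ generate the same ideal
$\mathfrak a\subset\R[\xi]$. It is nonzero because moments determine bounded laws.
By Hilbert's basis theorem there is a least $p$ such that the coordinates of
$\Theta_1,\dots,\Theta_p$ generate $\mathfrak a$. Put
\[
 \theta=\Theta_1+\dots+\Theta_p .
\]

For a basis matrix $O$, expand $\theta(Ou)=\sum_\alpha c_\alpha(O)u^\alpha$ and
let $\supp_O\theta=\{\alpha:c_\alpha(O)\neq0\}$. The monomials with
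$\alpha\cdot x\geq1$ span an ideal, and \eqref{eq:cover} says that this ideal
contains $\mathfrak a$, written in the coordinates $u$. Therefore
\begin{equation}
 (O,x)\text{ is a cover}\iff\alpha\cdot x\geq1\text{ on }\supp_O\theta .
 \label{eq:support}
\end{equation}

The next statement is a special case of Kempf's theorem \cite{kempf}. We include
its short proof.

\begin{proposition}[Canonical flag]
\label{prop:kempf}
Some cover minimizes $\sum_ix_i^2$. All minimizers have the same flag, and their
weights are rational numbers in $[0,1]$, not all zero.
\end{proposition}
\begin{proof}
Weights equal to one give a cover, and truncating weights at one preserves a
cover. By \eqref{eq:support}, covers form a closed subset of the compact set
$O(d)\times[0,1]^d$, so a minimizer exists. Write two minimizers in a common
adapted basis. The average of their weight vectors satisfies \eqref{eq:support},
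so strict convexity forces the two vectors to be equal. This vector is the point
of least norm in a rational polyhedron, hence rational. It is nonzero because
$\theta\neq0$.
\end{proof}

From now on $(V_\kappa)$ is this flag and $x_1\leq\dots\leq x_d$ are its weights.
Define
\[
 N=\#\{i:x_i>0\},\qquad D=\textstyle\sum_ix_i^2 .
\]
For independent $X$ and $Y$, set $N=D=0$. Replacing $X$ by $BX+b$ replaces
$\Theta(\xi)$ by $\Theta(B^\top\xi)$. For invertible $B$ this preserves $p$, $x$,
$N$, and $D$. It maps $V_\kappa$ to $B^{-\top}V_\kappa$, which describes the same
readouts.

We compare these numbers with the population quantities of \cite{jin}. Let
$r=\operatorname{rank}\Cov(X,e_Y)$. A \emph{guard} is a subspace of readouts that
are jointly independent of $Y$. Let $g$ be the least codimension of a guard. It
equals the least $\operatorname{rank}(I-T)$ over matrices $T$ for which $TX$ is
independent of $Y$. Let $d_{\rm gen}$ be the least $s$ such that, after an
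invertible linear change, $X=(S,S')$ with $S\in\R^s$ and $S'$ independent of
$(S,Y)$.

\begin{proposition}[Dimension properties]
\label{prop:properties}
\leavevmode
\begin{enumerate}
\item[(a)] $V_0$ is a guard, and $r\leq D\leq g\leq N\leq d_{\rm gen}$.
\item[(b)] Adding bounded noise independent of $(X,Y)$ to $X$ does not change the
flag.
\item[(c)] A linear map of $X$ or a function of $Y$ cannot increase $D$.
\item[(d)] If $(X_1,Y_1)$ and $(X_2,Y_2)$ are independent, the weights of
$((X_1,X_2),(Y_1,Y_2))$ are those of the two pairs together. Thus $N$ and $D$ add.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) By \eqref{eq:cover}, no joint moment of the readouts in $V_0$ depends on $Y$.
So $V_0$ is a guard and $g\leq N$. A guard gives a cover with weight zero on the
guard and one on a complement, so $D\leq g$. Readouts of weight below one are
uncorrelated with $e_Y$, so at least $r$ weights equal one. If $X=(S,S')$ as
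above, then $\Theta$ is invariant under translation by the space $U$ of readouts
of $S'$. Choose an adapted basis that contains a basis of $U$. The corresponding
variables do not occur in $\theta$, so by minimality their weights vanish.

(b) Such noise cancels in the ratio that defines $\Theta$.

(c) A cover for $Y$ is a cover for any function of $Y$. For $BX$, choose an adapted
basis containing a basis of $\col(B^\top)$. Lift those vectors through $B^\top$,
keep their weights, and give weight zero to a basis of $\ker B^\top$. The result
is a cover for $BX$.

(d) Conditional moments factor, so two covers together give a cover of the joint
pair. Conversely, take any joint cover, with a basis that contains a basis of the
readouts of $X_1$. Those vectors cover $(X_1,Y_1)$. The $X_2$-components of the
remaining vectors form a basis of the readouts of $X_2$. Their $X_1$-components
only add noise independent of $(X_2,Y_2)$, which leaves $\Theta$ unchanged. Hence
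the $X_2$-components cover $(X_2,Y_2)$. The combined canonical cover is therefore
optimal, and Proposition~\ref{prop:kempf} applies.
\end{proof}

\section{Optimal Probes Along an Erasure Run}

\subsection{A Polynomial Surrogate}

The polynomial $\theta$ is used only in the analysis. Equip the sum-zero vectors
of $\R^m$ with the inner product $\nabla^2\Psi(\pi)$. For a polynomial
$q=\sum q_\alpha u^\alpha$ of degree at most $p$ with such coefficients, put
\[
 \|q\|^2=\sum_\alpha\alpha!\,|q_\alpha|^2,\qquad
 \mu(q)_{ik}=\frac{\langle\partial_iq,\partial_kq\rangle}{\|q\|^2}.
\]
This is the Fock norm \cite{bargmann}. It is invariant under orthogonal changes of
$u$, and multiplication by $u_i$ is adjoint to $\partial_i$. The map from
$u^\alpha$ to the Hermite polynomial $\mathrm{He}_\alpha$ is an isometry into
Gaussian $L^2$ and commutes with derivatives.

For symmetric $H$, let $\mathcal L_H=\sum_{i,k}H_{ik}u_i\partial_k$. This operator
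is self-adjoint, and
\[
 \langle q,\mathcal L_Hq\rangle=\|q\|^2\tr(H\mu(q)).
\]
If $H=\operatorname{diag}(y)$, it multiplies $u^\alpha$ by $\alpha\cdot y$. Hence
its norm is at most $p\|H\|_F$.

For an edit $A$, set $\theta_A(u)=\theta(A^\top u)$ and $\tau(A)=\|\theta_A\|>0$.
Then $\theta_{e^{-H}A}=e^{-\mathcal L_H}\theta_A$. If $O$ is a right singular basis
of $A$, then
\begin{equation}
 \tau(A)^2=\sum_\alpha\alpha!\,|c_\alpha(O)|^2\sigma^{2\alpha}\leq\tau(I)^2 .
 \label{eq:tau}
\end{equation}
Part (a) of the next lemma is the moment--weight inequality of invariant theory
\cite{grs}.

\begin{lemma}[Weights constrain every edit]
\label{lem:weights}
\leavevmode
\begin{enumerate}
\item[(a)] $\|\mu(\theta_A)\|_F^2\geq1/D$ for every edit $A$.
\item[(b)] For each $O\in O(d)$ there are a neighborhood of $O$ and $c>0$ such
that $\tau(A)\geq c\,\sigma^\alpha$ for all $\alpha\in\supp_O\theta$, whenever $A$
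has a right singular basis in that neighborhood.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $(o_i)$ be an orthonormal basis adapted to the canonical flag of $AX$, and
put $H=\sum x_io_io_i^\top$. By \eqref{eq:support}, $\theta_A$ lies in the span of
the eigenvectors of $\mathcal L_H$ with eigenvalue at least one. Thus
$1\leq\tr(H\mu(\theta_A))\leq\sqrt D\,\|\mu(\theta_A)\|_F$.

(b) Use \eqref{eq:tau} and the continuity of the finitely many $c_\alpha$.
\end{proof}

\begin{lemma}[Finitely many cumulants control all moments]
\label{lem:bautin}
For every edit $A$, every $k\geq1$, and every $u\in\mathbb C^d$ with $|u|\leq1$,
\begin{equation}
 |P_k(A^\top u)|\leq C^k\,\tau(A)\,|A^\top u|^{\max(k-p,0)} .\label{eq:bautin}
\end{equation}
Consequently $|F(A^\top u)|\leq\tau(A)e^{C|u|}$ on $\mathbb C^d$.
\end{lemma}
\begin{proof}
Let $g_1,\dots,g_l$ be the nonzero coordinates of $\Theta_1,\dots,\Theta_p$, with
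degrees $d_i\leq p$. Because $X$ is bounded, $\sum_kP_k$ converges near
$0\in\mathbb C^d$. The ring of convergent power series is Noetherian and local
\cite{gr}; let $\mathfrak m$ be its maximal ideal. Each coordinate of $\sum_kP_k$
lies in $(g_1,\dots,g_l)+\mathfrak m^n$ for every $n$. By Krull's intersection
theorem it lies in $(g_1,\dots,g_l)$. So $\sum_kP_k=\sum_ig_iH_i$ for convergent
vector-valued series $H_i$.

Taking homogeneous parts gives $P_k=\sum_{i:d_i\leq k}g_iH_{i,k-d_i}$. Cauchy's
estimates give $|H_{i,n}(\xi)|\leq C^{n+1}|\xi|^n$. Each $g_i(A^\top u)$ is a
coordinate of a homogeneous part of $\theta_A$, so it is at most $C\tau(A)$ for
$|u|\leq1$. Since $|A^\top u|\leq1$, this proves \eqref{eq:bautin}. By
homogeneity, $|P_k(A^\top u)|\leq\tau(A)(C|u|)^k$ for all $u$. Divide by $k!$ and
sum.
\end{proof}

\subsection{The Probe Aligns With the Surrogate}

To cover sampling, we allow the algorithm to run on a second law of $(X,Y)$, also
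supported in $|X|\leq R$, with expectation $\E'$. Its distance from the true law is
\[
 \zeta=\sum_{k\geq0}(2R)^{-k}\bigl\|(\E'-\E)[X^{\otimes k}\otimes e_Y]\bigr\|_F .
\]
This is at most four times the total variation distance. For the empirical law of
$n$ independent samples, the $k$th norm has mean at most $R^k/\sqrt n$, so
\begin{equation}
 \E\zeta\leq2/\sqrt n .\label{eq:sampling}
\end{equation}
Below, $f$, $G$, $J$, and $M$ are computed under the second law. The objects $F$,
$\theta$, $\tau$, and the flag always refer to the true law. The population case
is $\zeta=0$.

\begin{lemma}[Probe alignment]
\label{lem:align}
There is $\gamma_0>0$ such that the following hold for all edits $A$.
\begin{enumerate}
\item[(a)] If $\zeta\leq\gamma_0$, then $G(A)\leq C(\tau(A)+\zeta)^2$.
\item[(b)] If $\zeta\leq\gamma_0\tau(A)$, then $G(A)\geq c\,\tau(A)^2$ and
$\|M(A)\|_F\leq C$.
\item[(c)] For every $\nu>0$ there is $\gamma>0$, independent of $A$, such that
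$\zeta\leq\gamma\tau(A)$ and $\tr(A^\top M(A)A)\leq\gamma$ imply
\[
 \|M(A)-\mu(\theta_A)\|_F\leq\nu .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $\pi'$ and $F'$ be the analogues of $\pi$ and $F$ under the second law.
For small $\zeta$, the entries of $\pi'$ are bounded below. Expanding the
exponential gives $|F'(\xi)-F(\xi)|\leq C\zeta e^{2R|\xi|}$ on $\mathbb C^d$. The
density of $W$ relative to the standard Gaussian is
\[
 \rho(w)=\E'e^{w^\top AX-|AX|^2/2}.
\]
Bayes' rule and $\E e^{is^\top Z}=e^{-|s|^2/2}$ give
\begin{equation}
 f(w)-\pi'=\E_Z\bigl[F'(A^\top(w+iZ))\bigr]/\rho(w).\label{eq:posterior}
\end{equation}
Since $|AX|\leq R$, each of $\rho$, $1/\rho$, $|\nabla\rho|$, and $1/f_y$ is at
most $Ce^{C|w|}$. By regularity, so is $\|\nabla^2\Psi\|$ on the segment from
$\pi'$ to $f(w)$. Lemma~\ref{lem:bautin} and Cauchy's estimates now give
\begin{equation}
 |f(w)-\pi'|+\|\partial f(w)\|\leq C(\tau(A)+\zeta)e^{C|w|}.\label{eq:dominate}
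\end{equation}
Put $\Delta=f(W)-\pi'$, which has mean zero. Taylor's formula gives
\begin{equation}
 G=\int_0^1(1-s)\,\E'\bigl[\Delta^\top\nabla^2\Psi(\pi'+s\Delta)\Delta\bigr]ds .
 \label{eq:taylor}
\end{equation}
The function $e^{C|w|}$ is Gaussian integrable, so (a) follows.

(b) We argue along sequences. Take edits $A_n$ and laws with
$\zeta_n/\tau_n\to0$, where $\tau_n=\tau(A_n)$. It suffices to find a subsequence
on which $G_n/\tau_n^2$ has a positive limit and $M_n$ converges. Note that
$\zeta_n\to0$ by \eqref{eq:tau}.

By compactness, Lemma~\ref{lem:bautin}, and Montel's theorem, we may assume that
$A_n\to A$, that $\tau_n\to\tau_\infty$, and that
$F(A_n^\top u)/\tau_n\to\widetilde F(u)$ locally uniformly on $\mathbb C^d$. The
matrix $A$ may be singular. The functions $F_n'(A_n^\top u)/\tau_n$ have the same
limit. Moreover $\theta_{A_n}/\tau_n\to q$, where $q$ is the degree-$p$ Taylor
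polynomial of $\widetilde F(u)/\E e^{u^\top AX}$. We have $\|q\|=1$ and $q(0)=0$.
In particular, $\widetilde F\neq0$.

Put $h_n=(f_n-\pi_n')/\tau_n$. By \eqref{eq:posterior}, $h_n$ and $\partial h_n$
converge pointwise to a smooth function $h$ and its Jacobian. They are dominated
by $Ce^{C|w|}$, by \eqref{eq:dominate}. Also $f_n\to f=\pi+\tau_\infty h$, which
takes values in the open simplex. Let $W=AX+Z$ under the true law. Dominated
convergence gives
\begin{align*}
 \frac{G_n}{\tau_n^2}&\to\widetilde G
 =\int_0^1\!(1-s)\,\E[h^\top\nabla^2\Psi(\pi+s\tau_\infty h)h]\,ds,\\
 \frac{J_n}{\tau_n^2}&\to\widetilde J
 =\E[\partial h^\top\nabla^2\Psi(f)\,\partial h],
\end{align*}
with all functions evaluated at $W$. For real $u$, the tower property shows that
$e^{u^\top W_n}h_n(W_n)$ has mean $e^{|u|^2/2}F_n'(A_n^\top u)/\tau_n$ under the
$n$th law. In the limit,
\begin{equation}
 \E[e^{u^\top W}h(W)]=e^{|u|^2/2}\widetilde F(u).\label{eq:laplace}
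\end{equation}
Hence $h\neq0$ and $\widetilde G>0$, which proves (b).

(c) Suppose in addition that $\tr(A_n^\top M_nA_n)\to0$. Since
$\mu(\theta_{A_n})\to\mu(q)$, it suffices to show that $M_n\to\mu(q)$.

We have $\tr(A^\top\widetilde JA)=0$. The Hessian is positive definite and $W$ has
a positive density, so $\partial h(w)A=0$ for every $w$. Thus $h$ is invariant
under translation by $\col(A)$. In particular, $h(W)=h(Z)$ and
$\partial h(W)=\partial h(Z)$. Put $\widehat h(u)=\E h(Z+u)$. The left side of
\eqref{eq:laplace} now factors, and we obtain
\[
 \widehat h(u)=\widetilde F(u)/\E e^{u^\top AX}.
\]

On $\ker A^\top$ the denominator is one. There $A_n^\top u\to0$, so
\eqref{eq:bautin} shows that the homogeneous parts of $\widetilde F$ of degree
above $p$ vanish on $\ker A^\top$. Also, $\widehat h$ is invariant under
translation by $\col(A)=(\ker A^\top)^\perp$. Therefore $\widehat h$ is a
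polynomial of degree at most $p$ on all of $\R^d$, and so $\widehat h=q$.

The Taylor coefficients of $\widehat h$ are the Hermite coefficients of $h$. Hence
$h=\sum q_\alpha\mathrm{He}_\alpha$. This is a nonconstant polynomial, while
$\tau_\infty h=f-\pi$ is bounded. So $\tau_\infty=0$, and both Hessians above equal
$\nabla^2\Psi(\pi)$. The Hermite isometry gives $2\widetilde G=\|q\|^2$ and
$\widetilde J_{ik}=\langle\partial_iq,\partial_kq\rangle$. Thus $M_n\to\mu(q)$.
\end{proof}

Part (c) does not require $A$ to be small. Nuisance directions may keep their full
scale and may depend on the other directions in any way.

\subsection{Long Runs Forget Their Coordinates}

Fix a step schedule with
\begin{equation}
 \textstyle\sum_j\eta_j=\infty,\qquad\limsup_j\eta_j<1/p^2 .\label{eq:steps}
\end{equation}
Any constant $\eta<1/p^2$ qualifies, and this range is itself affine invariant.
The schedule $\eta_j=(j+1)^{-1/2}$ qualifies without knowledge of $p$.

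\begin{proposition}[Long runs]
\label{prop:long}
Consider a sequence of runs, each on its own law and each observed at some round
$K$. Suppose that $t_K\to\infty$ and $\max_{j<K}\zeta/\tau(A_j)\to0$. Put
$\Lambda=-\log\tau(A_K)$ and $y_i=-\Lambda^{-1}\log\sigma_i(A_K)$, and let $O_K$ be
a right singular basis of $A_K$. Then $t_K/\Lambda\to D$ and $y\to x$. Every limit
point of $(O_K,y)$ is adapted to the canonical flag.
\end{proposition}
\begin{proof}
Write $t=t_K$, $M_j=M(A_j)$, $\mu_j=\mu(\theta_{A_j})$, $\tau_j=\tau(A_j)$, and
$\varepsilon_j=\|M_j-\mu_j\|_F$. All sums run over $j<K$. Far enough along the
sequence, Lemma~\ref{lem:align}(b) gives $\|M_j\|_F\leq C$. Also
$\|\mu_j\|_F\leq\tr\mu_j\leq p$.

\emph{Step 1: most steps are aligned.} The matrices $\eta_jM_j$ are positive
semidefinite and bounded, so $I-e^{-2\eta_jM_j}\succeq c\,\eta_jM_j$. Therefore
\[
 \|A_j\|_F^2-\|A_{j+1}\|_F^2\geq c\,\eta_j\tr(A_j^\top M_jA_j).
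\]
The left sides sum to at most $d$. Given $\nu>0$, take $\gamma$ from
Lemma~\ref{lem:align}(c). The steps with $\tr(A_j^\top M_jA_j)>\gamma$ occupy time
at most $C/\gamma$. Far enough along the sequence, all other steps have
$\varepsilon_j\leq\nu$. Thus $\sum\eta_j\varepsilon_j\leq\nu t+C/\gamma$. Since
$\nu$ is arbitrary,
\begin{equation}
 \textstyle\sum\eta_j\varepsilon_j=o(t).\label{eq:average}
\end{equation}

\emph{Step 2: discretization costs $o(t)$.} Fix $j$, and let $q_s$ be
$e^{-s\mathcal L_{M_j}}\theta_{A_j}$ scaled to unit norm. Define an operator
$\mathcal C_s$ on symmetric matrices by
\begin{multline*}
 \langle H,\mathcal C_sH'\rangle
 =\langle\mathcal L_Hq_s,\mathcal L_{H'}q_s\rangle\\
 -\langle q_s,\mathcal L_Hq_s\rangle\langle q_s,\mathcal L_{H'}q_s\rangle .
\end{multline*}
It satisfies $0\preceq\mathcal C_s\preceq p^2$. Differentiation gives
$\frac d{ds}\mu(q_s)=-2\mathcal C_sM_j$. Put
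\[
 \mathcal B_j=2\int_0^{\eta_j}\mathcal C_s\,ds,\qquad
 \omega_j=\langle M_j,\mathcal B_jM_j\rangle\geq0 .
\]
Then $\mu_{j+1}=\mu_j-\mathcal B_jM_j$ and
$\|\mathcal B_jM_j\|_F^2\leq2\eta_jp^2\omega_j$. Expanding the square gives
\[
 \|\mu_{j+1}\|_F^2\leq\|\mu_j\|_F^2-2(1-\eta_jp^2)\omega_j+C\eta_j\varepsilon_j .
\]
By \eqref{eq:steps}, $1-\eta_jp^2\geq c$ beyond a fixed round, and the earlier
$\omega_j$ are bounded. Telescoping and \eqref{eq:average} yield
$\sum\omega_j=o(t)$. Next,
\begin{align*}
 \log\frac{\tau_j}{\tau_{j+1}}
 &=\int_0^{\eta_j}\langle M_j,\mu(q_s)\rangle\,ds\\
 &\geq\eta_j\bigl(\|M_j\|_F^2-C\varepsilon_j-\omega_j\bigr).
\end{align*}
Let $\mathcal E=\sum\eta_j\|M_j\|_F^2$. Summing gives
$\Lambda\geq\mathcal E-o(t)$. Lemma~\ref{lem:weights}(a) and \eqref{eq:average}
give $\mathcal E\geq t/D-o(t)$. Hence $\Lambda\to\infty$ and
\begin{equation}
 t\leq(D+o(1))\Lambda,\qquad\mathcal E\leq(1+o(1))\Lambda .\label{eq:speed}
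\end{equation}

\emph{Step 3: only the canonical flag is this efficient.} Use the standard
affine-invariant distance
$\|\log(\Sigma_1^{-1/2}\Sigma_2\Sigma_1^{-1/2})\|_F$ between positive-definite
matrices \cite[Ch.~6]{bhatia}. Consecutive matrices $A_j^\top A_j$ are at distance
$2\eta_j\|M_j\|_F$, and $A_K^\top A_K$ is at distance $2\Lambda|y|$ from $I$. The
triangle inequality, Cauchy--Schwarz, and \eqref{eq:speed} give
\begin{equation}
 |y|^2\leq\frac{t\,\mathcal E}{\Lambda^2}\leq(1+o(1))\frac t\Lambda\leq D+o(1).
 \label{eq:squeeze}
\end{equation}
Let $(O,y^*)$ be a limit point of $(O_K,y)$. Along the corresponding subsequence,
Lemma~\ref{lem:weights}(b) gives
$e^{-\Lambda}\geq ce^{-\Lambda\,\alpha\cdot y}$ for all $\alpha\in\supp_O\theta$.
Thus $\alpha\cdot y^*\geq1$, and $(O,y^*)$ is a cover. So $|y^*|^2\geq D$, and
equality holds in the limit throughout \eqref{eq:squeeze}. By
Proposition~\ref{prop:kempf}, $(O,y^*)$ is adapted to the canonical flag. Both
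weight vectors are sorted, so $y^*=x$. This holds for every limit point, which
proves the claims.
\end{proof}

\section{Results}

\subsection{The Integer Count Is Identified}

\begin{theorem}[Count identification]
\label{thm:main}
Let $X$ be bounded, and let $Y$ be a finite label that is not independent of $X$.
Run Algorithm~1 with any regular loss and any steps satisfying \eqref{eq:steps}.
\begin{enumerate}
\item[(a)] With $\delta=0$, the run never stops and
\[
 -t_j^{-1}\log\sigma_i(A_j)\longrightarrow x_i/D .
\]
Exactly $N$ singular values decay exponentially in $t_j$. The span of the other
$d-N$ right singular vectors converges to the guard $V_0$.
\item[(b)] For small $\delta>0$ the run stops, and as $\delta\to0$,
\[
 \frac{t_K}{\log(1/\delta)}\to\frac D2,\qquad
 \sigma_i(A_K)=\delta^{x_i/2+o(1)} .
\]
For every $\kappa>0$ that is not a weight, the span of the right singular vectors
with $\sigma_i\geq\delta^{\kappa/2}$ converges to $V_\kappa$. If $\kappa$ is below
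the least positive weight, eventually exactly $N$ singular values lie under this
threshold.
\item[(c)] Part (b) remains true if the run at level $\delta$ uses a law at
distance $\zeta=o(\sqrt\delta)$. It holds in probability for the empirical law of
$n$ independent samples whenever $\delta\to0$ and $n\delta\to\infty$.
\end{enumerate}
The limits $N$, $D$, and $x$, and the readouts described by $V_\kappa$, are the
same for all invertible affine images of $X$, all noise levels, all regular
losses, and all schedules satisfying \eqref{eq:steps}.
\end{theorem}
\begin{proof}
For (a), Lemma~\ref{lem:align}(b) gives $G(A_j)>0$. Apply
Proposition~\ref{prop:long} with $\zeta=0$ to the initial segments of the run.

We prove (b) and (c) together. Let $\delta\to0$ and $\zeta=o(\sqrt\delta)$. Before
stopping, $G(A_j)>\delta$, so Lemma~\ref{lem:align}(a) gives
$\tau(A_j)\geq c\sqrt\delta$. Hence $\zeta/\tau(A_j)\to0$ uniformly over these
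rounds.

Suppose that the run never stopped, for some sequence of levels tending to zero.
Observe each run at a time $t\geq\log^2(1/\delta)$. Then
$\Lambda\leq\frac12\log(1/\delta)+C$, which contradicts $t/\Lambda\to D$. So $K$
is finite for small $\delta$. Also $K\geq1$, by Lemma~\ref{lem:align}(b) at $A=I$.

A step lowers $\log\tau$ by at most $p\eta_j\|M_j\|_F\leq C\eta_j$. Therefore
$\tau(A_K)\geq c\sqrt\delta$. Lemma~\ref{lem:align}(b) then applies at $A_K$ and
gives $\tau(A_K)\leq C\sqrt\delta$. Thus
\[
 \Lambda=\tfrac12\log(1/\delta)+O(1),
\]
and $t_K\geq c\Lambda-C\to\infty$. Proposition~\ref{prop:long} now gives all the
stated limits.

For samples, \eqref{eq:sampling} shows that $\zeta/\sqrt\delta\to0$ in
probability. Every subsequence has a further subsequence on which this convergence
is almost sure, and the deterministic result applies there. The last assertion
holds because the limits are defined from $\Theta$ alone and transform as
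described after Proposition~\ref{prop:kempf}.
\end{proof}

One run therefore yields both a lower and an upper bound on the guarding rank,
since $D\leq g\leq N$. If every exponent is zero or one, the bounds coincide.
Whenever the guarding rank and the generating dimension agree, $N$ equals both.

\begin{table}[t]
\caption{Examples. Appending bounded independent nuisance coordinates and applying
any invertible mixing changes none of the entries.}
\label{tab:examples}
\centering\scriptsize
\begin{tabular}{@{}p{0.40\columnwidth}ccccc@{}}
\toprule
Concept & Weight & $r$ & $D$ & $g$ & $N$\\
\midrule
Class means of affine dimension $k$, plus independent noise
 & $1$ & $k$ & $k$ & $k$ & $k$\\
One coordinate whose class moments first differ at order $k\geq2$
 & $1/k$ & $0$ & $1/k^2$ & $1$ & $1$\\
Thresholded radius of a uniform point in a $k$-ball
 & $1/2$ & $0$ & $k/4$ & $k$ & $k$\\
Parity of $k\geq2$ independent uniform signs
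 & $1/k$ & $0$ & $1/k$ & $1$ & $k$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:examples} gives examples, each with a single nonzero weight value.
The first row follows from Proposition~\ref{prop:properties}(a). In the other
rows, $\theta$ is a multiple of $u_1^k$, $|u|^2$, and $u_1\cdots u_k$,
respectively. The listed weights are covers, and Lemma~\ref{lem:weights}(a) at
$A=I$ shows that they are optimal.

Parity shows why $N$ must sometimes exceed $g$. The product $u_1\cdots u_k$
vanishes on every guard, so every guard lies in a coordinate hyperplane.
Permutations of the coordinates preserve the law and exchange these hyperplanes.
Hence the only guard that an equivariant rule can select is $\{0\}$.

\subsection{No Edit Hides the Concept More Cheaply}

The invariant $D$ also has a meaning that involves no algorithm and no polynomial.

\begin{proposition}[Least hiding noise]
\label{prop:static}
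Among covariances $\Sigma\succeq I$ with $I(X+\Sigma^{1/2}Z;Y)\leq\delta$, the
infimum of $\|\log\Sigma\|_F$ is
\[
 \sqrt D\,\log(1/\delta)+O(1)\qquad(\delta\to0).
\]
Algorithm~1 with log loss attains the leading term, with
$\Sigma=(A_K^\top A_K)^{-1}$.
\end{proposition}
\begin{proof}
Put $A=\Sigma^{-1/2}$ and $z_i=-\log\sigma_i(A)$, so that
$\|\log\Sigma\|_F=2|z|$. The mutual information equals $G(A)$. By
Lemma~\ref{lem:align} it lies between $c\tau(A)^2$ and $C\tau(A)^2$.

For the upper bound, let $O$ be an orthonormal adapted basis and take
$A=O\operatorname{diag}(e^{-sx_i})O^\top$. Then $\tau(A)\leq e^{-s}\tau(I)$ by
\eqref{eq:tau}, so $s=\frac12\log(1/\delta)+C$ suffices.

For the lower bound, cover $O(d)$ by finitely many neighborhoods from
Lemma~\ref{lem:weights}(b). For one of their centers $O$, we get
$\tau(A)\geq ce^{-s}$ with $s=\min_{\alpha\in\supp_O\theta}\alpha\cdot z$. Thus
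$s\geq\frac12\log(1/\delta)-C>0$. Since $(O,z/s)$ is a cover, $|z|\geq s\sqrt D$.
The last claim follows from Theorem~\ref{thm:main}(b).
\end{proof}

\subsection{One Direction per Round Is Not Enough}

A closer imitation of INLP would shrink only the most sensitive direction. That
version keeps its dependence on coordinates at every step size.

\begin{proposition}[Single-direction non-identification]
\label{prop:single}
Use Brier loss and any constant step $\eta>0$. In the update, replace $M(A_j)$ by
the projector onto a leading eigenvector. There is a bounded law in $\R^2$ for
which $\eta K/\log(1/\delta)$ tends to $1/2$ in one coordinate system and to $1/4$
in another.
\end{proposition}
\begin{proof}
Let $s_1,s_2,s_3$ be independent uniform signs. Put $Y=s_1s_2$, $X_1=a_1s_1$, and
$X_2=a_2s_3(1-s_2)/2$. Varying $a_1,a_2>0$ only rescales the coordinates. With
$W=X+Z$ and $m_i(w)=\E[s_i\mid W_i=w]$, we have
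$\E[Y\mid W]=m_1(W_1)m_2(W_2)$. Hence $G=\frac12\E m_1^2\,\E m_2^2$. Since $m_1$
is odd and $W_1$ is symmetric, $\E[m_1m_1']=0$. So $M$ is diagonal, with entries
\[
 \varphi_i(a_i)=\E(m_i')^2/\E m_i^2 .
\]

The class moments of $(X_i,s_i)$ first differ at order $i$.
Lemma~\ref{lem:align} in one dimension shows that $\varphi_i\to i$ and
$\E m_i^2\asymp a_i^{2i}$ as $a_i\to0$. Also $m_i'=\Cov(s_i,X_i\mid W_i)$, so
$\E(m_i')^2\leq a_i^2\,\E\operatorname{Var}(s_i\mid W_i)$. Rounding $W_i$ to the
nearest support point of $X_i$ bounds this expected variance by $Ce^{-a_i^2/8}$.
Thus $\E m_i^2\to1$ and $\varphi_i\to0$ as $a_i\to\infty$.

Start with $a_i$ small and the other scale large. Then the $i$th diagonal entry of
$M$ stays above $1/2$ and the other stays below $1/2$. Only coordinate $i$ is ever
shrunk, so $G(A_j)\asymp e^{-2i\eta j}$. The choices $i=1$ and $i=2$ give the two
limits.
\end{proof}

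Algorithm~1 escapes this trap because it also contracts the weakly sensitive
coordinate, however slowly.

\section{Limitations}

The results are asymptotic in the stopping level, at fixed ambient dimension. The
length of the initial transient does depend on the coordinates, and our
compactness argument gives no explicit bound on it. With $n$ samples the usable
time is only of order $\log n$, so consistency does not imply accuracy at
practical sample sizes. We report no experiments.

Theorem~\ref{thm:main} assumes bounded features, finite labels, and probes that
minimize the noise-augmented risk. Gaussian features and continuous targets are
covered only by Theorem~\ref{thm:linear}. Reading $N$ from a finite run requires a
threshold $\kappa$ below the least positive weight, which is not known in advance.
Any other threshold that is not a weight still gives an affine invariant, namely
the codimension of $V_\kappa$.

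Like any exact rank, $N$ is discontinuous in the law. Part (c) shows that a run
ignores perturbations much smaller than $\sqrt\delta$, so the stopping level sets
the resolution. The count can exceed the guarding rank, as parity shows, and we do
not claim that it equals the sufficient linear dimension. It describes the joint
law of features and labels and says nothing about how a network uses the concept.

\section{Conclusion}

An erasure count need not be relative to a metric. For linear ridge probes, any
damping makes the erased subspace equal to the cross-covariance subspace. For
unrestricted probes, contraction along the full sensitivity matrix gives the same
integer, the same stopping rate, and the same independence guard from every
starting geometry. The choices of coordinates, noise level, and loss affect only
lower-order terms, because the steps on which the probe departs from the cumulant
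descent are paid for from a finite budget.

\begingroup\small
\begin{thebibliography}{99}
\bibitem{buildings} P.~Abramenko and K.~S.~Brown. \emph{Buildings: Theory and
Applications}. Springer, 2008.
\bibitem{mance} M.~Avitan, Y.~Goldberg, and Y.~Elazar. MANCE: Manifold aware
concept erasure. arXiv:2607.03973, 2026.
\bibitem{bargmann} V.~Bargmann. On a Hilbert space of analytic functions and an
associated integral transform, I. \emph{Comm. Pure Appl. Math.}, 14, 1961.
\bibitem{leace} N.~Belrose, D.~Schneider-Joseph, S.~Ravfogel, R.~Cotterell,
E.~Raff, and S.~Biderman. LEACE: Perfect linear concept erasure in closed form.
\emph{NeurIPS}, 2023.
\bibitem{bhatia} R.~Bhatia. \emph{Positive Definite Matrices}. Princeton
University Press, 2007.
\bibitem{bishop} C.~M.~Bishop. Training with noise is equivalent to Tikhonov
regularization. \emph{Neural Computation}, 7, 1995.
\bibitem{bfgoww} P.~B\"urgisser, C.~Franks, A.~Garg, R.~Oliveira, M.~Walter, and
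A.~Wigderson. Towards a theory of non-commutative optimization.
arXiv:1910.12375, 2019.
\bibitem{cnw} H.-B.~Chen and J.~Niles-Weed. Asymptotics of smoothed Wasserstein
distances. \emph{Potential Analysis}, 56, 2022.
\bibitem{derksen} H.~Derksen. The $G$-stable rank for tensors. arXiv:2002.08435,
2020.
\bibitem{dsw} M.~L.~Do\u{g}an, K.~Sakabe, and M.~Walter. Convex optimization on
moment polytopes: Hadamard mirror descent and efficient algorithms for quantum
functionals and other tensor parameters. arXiv:2609.06633, 2026.
\bibitem{fy} J.-P.~Fran\c{c}oise and Y.~Yomdin. Bernstein inequalities and
applications to analytic geometry and differential equations. \emph{J. Funct.
Anal.}, 146, 1997.
\bibitem{grs} V.~Georgoulas, J.~W.~Robbin, and D.~A.~Salamon. \emph{The
Moment-Weight Inequality and the Hilbert--Mumford Criterion}. Springer, 2021.
\bibitem{gr} R.~C.~Gunning and H.~Rossi. \emph{Analytic Functions of Several
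Complex Variables}. Prentice-Hall, 1965.
\bibitem{mp} P.~Haghighatkhah, A.~Fokkens, P.~Sommerauer, B.~Speckmann, and
K.~Verbeek. Better hit the nail on the head than beat around the bush: Removing
protected attributes with a single projection. \emph{EMNLP}, 2022.
\bibitem{hirai} H.~Hirai. Generalized gradient flows in Hadamard manifolds and
convex optimization on entanglement polytopes. arXiv:2511.12064, 2025.
\bibitem{hs} H.~Hirai and K.~Sakabe. Gradient descent for unbounded convex
functions on Hadamard manifolds and its applications to scaling problems.
\emph{FOCS}, 2024. arXiv:2404.09746.
\bibitem{igbp} S.~Iskander, K.~Radinsky, and Y.~Belinkov. Shielded
representations: Protecting sensitive attributes through iterative gradient-based
projection. \emph{Findings of ACL}, 2023.
\bibitem{jin} T.~Jin, S.~Dong, H.~Li, and C.-H.~Chou. Iterative erasure count is
not an affine-invariant concept dimension. arXiv:2608.10566, 2026. Also titled
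\emph{Iterative erasure counts depend on the choice of coordinates}.
\bibitem{joseph} S.~Joseph, Q.~Garrido, R.~Balestriero, M.~Kowal, T.~Fel,
S.~Bakhtiari, B.~Richards, and M.~Rabbat. Interpreting physics in video world
models. arXiv:2602.07050, 2026.
\bibitem{kempf} G.~R.~Kempf. Instability in invariant theory. \emph{Ann. of
Math.}, 108, 1978.
\bibitem{inlp} S.~Ravfogel, Y.~Elazar, H.~Gonen, M.~Twiton, and Y.~Goldberg. Null
it out: Guarding protected attributes by iterative nullspace projection.
\emph{ACL}, 2020.
\bibitem{samarov} A.~M.~Samarov. Exploring regression structure using
nonparametric functional estimation. \emph{J. Amer. Statist. Assoc.}, 88, 1993.
\bibitem{xia} Y.~Xia, H.~Tong, W.~K.~Li, and L.-X.~Zhu. An adaptive estimation of
dimension reduction space. \emph{J. Roy. Statist. Soc. B}, 64, 2002.
\bibitem{zahm} O.~Zahm, T.~Cui, K.~Law, A.~Spantini, and Y.~Marzouk. Certified
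dimension reduction in nonlinear Bayesian inverse problems. \emph{Math. Comp.},
91, 2022.
\end{thebibliography}
\endgroup

\end{document}
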